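# On the Query Complexity of Improving on Local Replanning in Nonlinear Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a controller must learn about a nonlinear system with small noise $\epsilon$ in order to beat deterministic replanning, whose loss is $O(\epsilon^4)$. The state has dimension $d$, the horizon is $T$, and a query returns the derivatives up to order $M$ of the dynamics and cost at one point. For every $n\ge2$, we show that $\Theta(Td^{(n-\lceil M/2\rceil)_+})$ queries per decision are necessary and sufficient for loss $O(\epsilon^{4n})$. A feedback law computed in advance needs $\Theta(Td^{(2n-M)_+})$ queries, so replanning halves the exponent. The lower bounds hold for every adaptive randomized method, whatever its basis functions or exploration. This locates the range of validity of a conjecture of Goyal, Chakravorty, Wang and Mohamed. With gradients or Hessians, fourth order is the best possible with $o(d)$ queries per stage, while $O(d)$ queries per stage give eighth order.

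## I. Introduction

Deterministic optimal control can be solved locally. Goyal, Chakravorty, Wang and Mohamed [1] point out that the Taylor coefficients of a cost-to-go along a trajectory obey triangular equations, so one order $M$ expansion of the model per stage gives the order $M$ solution. Process noise destroys this structure. They also argue that high order Reinforcement Learning (RL) estimates have a very large variance. They close with the conjecture that a local deterministic solution, combined with replanning, is the best that computation or RL can hope to achieve.

The performance of that scheme, which is nominal Model Predictive Control (MPC), is known. Its loss on smooth nondegenerate problems is $O(\epsilon^4)$, by results of Fleming [2], Mohamed et al. [3], and Messerer et al. [4]. It is also classical that small noise expansions can be continued to higher order when the whole model is available [2], [5]. The substance of the conjecture is therefore the cost of doing better. The analysis in [1] concerns least squares estimates and does not bound this cost for other methods. We determine it, up to constants, by counting queries to the model in the manner of [6].

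Two existing approaches give a baseline. Suppose that queries return gradients and the target loss is $O(\epsilon^{4n})$. The backward Taylor recursion for the current action uses all derivatives up to order $2n-1$, at a cost of order $Td^{2n-2}$. Alternatively, Gaussian cubature of degree $2n-1$ in $D$ variables takes $\Theta(D^{n-1})$ nodes [7]–[9]. Applied to the whole noise sequence, it costs order $T^nd^{n-1}$ merely to evaluate a fixed policy. Recombination [10] stops the growth in time, but retains as many nodes as there are moments to be matched. The cubature lower bounds concern a single integral computed from function values, and do not cover derivative queries or the choice of an action. We show that the correct answer for the control problem is $\Theta(Td^{n-1})$. We know of no earlier tight bound for this problem.

The contributions of this paper are the following.

1. We find the query complexity of loss $O(\epsilon^{4n})$, jointly in $d$ and $T$, for every $n\ge2$ and every derivative order $M$.
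2. We show that it is attained by learning the model only to order $n$ and then applying one linear correction, which can be measured with few queries.
3. Below the threshold, every controller loses four orders in $\epsilon$. For deterministic controllers this bound is uniform in $d$ and $T$.
4. We find the corresponding complexity without replanning, and so quantify the advantage of replanning over a precomputed feedback law.

**Outline of Paper.** Section II sets up the problem, and Section III states the main result. Section IV constructs the controllers, and Section V gives the lower bounds. Section VI works out the simplest case. The proofs are in the Appendix.

## II. Problem Formulation

***System Model:*** The state $x_t\in\mathbb R^d$ evolves from a given $x_0$ by

$$x_{t+1}=f_t(x_t,u_t)+\epsilon w_t,\qquad t=0,\dots,T-1.$$

The controls lie in a closed ball $\mathbb U\subset\mathbb R^d$. The $w_t\sim\mathcal N(0,\Sigma_t)$ are independent, and $\epsilon$ and the $\Sigma_t$ are known. We write $z=(x,u)$.

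***Stochastic optimal control problem:*** The objective is the expectation of $\sum_{t<T}c_t(x_t,u_t)+c_T(x_T)$. The Dynamic Programming equations are $J^\epsilon_T=c_T$ and

$$Q_t^\epsilon(z)=c_t(z)+E\,J^\epsilon_{t+1}(f_t(z)+\epsilon w_t),\qquad J_t^\epsilon(x)=\min_{u\in\mathbb U}Q_t^\epsilon(x,u).$$

The *loss* of a controller is its expected cost minus $J_0^\epsilon(x_0)$. By telescoping, it is a sum of nonnegative terms:

$$L(\epsilon)=\sum_{t<T}E\big[Q_t^\epsilon(x_t,u_t)-J_t^\epsilon(x_t)\big].\tag{1}$$

**Assumption 1.** The $f_t$ and $c_t$ are $C^\infty$, and the costs are bounded on $\mathbb R^d\times\mathbb U$. The deterministic problem from $x_0$ has a unique optimal control sequence. This sequence is interior, and the Hessian of the total cost with respect to the controls is positive definite there.

We call such a problem *regular*, and its optimal deterministic trajectory the *nominal*.

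***Computing Model:*** A *query of order $M\ge0$* names a stage $t$ and any point $z$. It returns all derivatives of $f_t$ and $c_t$ at $z$ of orders $0,\dots,M$, or those of $c_T$ if $t=T$. Queries may be adaptive and randomized. Algorithms are measurable rules defined on all answer histories, and other computation is free.

- A *replanning controller with budget $N$* observes $x_t$, makes at most $N$ queries, and chooses $u_t$. It remembers everything. It may also call, free of charge, a solver that returns optimal deterministic states and controls from any time and state.
- An *offline design with budget $N$* receives the nominal, makes at most $N$ queries, and commits to arbitrary feedback laws of the observed states.

Nominal MPC is a replanning controller with budget zero. One step of a noisy simulator can be reproduced from one query of order zero, so our randomized lower bounds also apply to RL.

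## III. The Price of Higher Order Optimality

Let $N_{\rm re}$ be the least budget of a replanning controller that has $L(\epsilon)=O(\epsilon^{4n})$, as $\epsilon\to0$, on every regular problem of dimension $d$ and horizon $T$. The constant in $O(\epsilon^{4n})$ may depend on the problem. Define $N_{\rm off}$ in the same way for offline designs, and write $a_+=\max(a,0)$.

**Theorem 1. Query complexity.** *Let $n\ge2$ and $M\ge0$. For all $d\ge1$,*

$$N_{\rm re}=\Theta\big(T\,d^{(n-\lceil M/2\rceil)_+}\big)\quad(T\ge1),\qquad N_{\rm off}=\Theta\big(T\,d^{(2n-M)_+}\big)\quad(T\ge2),$$

*with constants depending only on $n$ and $M$. Deterministic algorithms attain the upper bounds, and the lower bounds hold for randomized ones.*

*Proof:* Combine Proposition 2, Theorem 2 and Proposition 3 below.

**Discussion.** The table gives the order of the number of queries per stage.

| Query | $\epsilon^8$, replanning | $\epsilon^8$, offline | $\epsilon^{12}$, replanning | $\epsilon^{12}$, offline |
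|---|---|---|---|---|
| Values | $d^2$ | $d^4$ | $d^3$ | $d^6$ |
| Gradients | $d$ | $d^3$ | $d^2$ | $d^5$ |
| Hessians | $d$ | $d^2$ | $d^2$ | $d^4$ |
| Third derivatives | $1$ | $d$ | $d$ | $d^3$ |

With replanning, each further four orders in $\epsilon$ cost one factor of $d$, and it takes two more derivatives to recover that factor. In particular, Hessians are worth no more than gradients. The budget $N_{\rm re}$ is per decision. The total over an episode lies between $N_{\rm re}$ and $TN_{\rm re}$, so its exponent of $d$ is the same.

## IV. A Perturbation Structure for the Stochastic Problem

Translate the coordinates at each stage so that the nominal is the origin. Let $\xi=(\xi_0,\dots,\xi_{T-1})\in\mathbb R^{dT}$ have independent coordinates, each with a symmetric, finitely supported law that matches the standard Gaussian moments up to order $4n$. A Gauss–Hermite rule gives such a law. Near the origin, define $\hat J_T=c_T$ and

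$$\begin{aligned}
\hat Q_t(z,\epsilon)&=c_t(z)+E\,\hat J_{t+1}\big(f_t(z)+\epsilon\Sigma_t^{1/2}\xi_t,\ \epsilon\big),\\
0&=\nabla_u\hat Q_t(x,\pi_t(x,\epsilon),\epsilon),\qquad \pi_t(0,0)=0,\\
\hat J_t(x,\epsilon)&=\hat Q_t(x,\pi_t(x,\epsilon),\epsilon).
\end{aligned}\tag{2}$$

The first lemma is a standard localization; compare [4].

**Lemma 1.** *On a regular problem, (2) defines smooth functions near the origin that are even in $\epsilon$, with $\nabla_u^2\hat Q_t(0,0)\succ0$. Suppose that a controller satisfies*

$$|u_t-\pi_t(x_t,\epsilon)|\le C(|x_t|+\epsilon)^{2n}$$

*whenever $x_t$ and $\epsilon$ are small. Then $L(\epsilon)=O(\epsilon^{4n})$.*

*Proof:* See Appendix.

### A. Learning the Model to Half the Order

Fix $q\ge2$. Let $\tilde f_t,\tilde c_t$ be the Taylor polynomials of degree $q$ at the origin, which we call the *surrogate*. Let $\delta f_t,\delta c_t$ be the remainders. Applying (2) to the model $(\tilde f+\theta\,\delta f,\ \tilde c+\theta\,\delta c)$, for $\theta\in[0,1]$, gives functions $\pi_t(x,\epsilon,\theta)$. We write $O_j$ for a smooth function whose Taylor series in $(z,\epsilon)$ has no terms of degree below $j$, for every $\theta$.

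**Lemma 2.** *We have $\partial_\theta\pi_t=O_q$ and $\partial_\theta^2\pi_t=O_{2q-1}$. For $q=n$,*

$$\pi_0(0,\epsilon,1)=\pi_0(0,\epsilon,0)-H^{-1}\sum_{t=0}^TE\big[Y_t\,\varphi_t(z_t)\big]+O(\epsilon^{2n}).\tag{3}$$

*Here $\varphi_t=(D\delta c_t,D\delta f_t,\delta f_t)$ is arranged as a vector, with $\varphi_T=D\delta c_T$. The Hessian $H=\nabla_u^2\hat Q_0$, the closed loop trajectory $z_t$, and the matrices $Y_t$ are determined by the surrogate. Both $z_t$ and $Y_t$ are smooth functions of $(\epsilon\xi,\epsilon)$, and $z_t=O(\epsilon)$.*

*Proof:* See Appendix.

This doubling of the order is analogous to Wigner's $2n+1$ rule in variational perturbation theory [11]. It makes the high order derivatives of the model enter linearly, one stage at a time.

### B. Measuring the Correction

A *probe* is a contraction of $D^jf_t(0)$ and $D^jc_t(0)$, for some $j\le2n$, with chosen vectors in all but at most $M$ slots. Finite differences of step $\tau$ evaluate a probe to accuracy $O(\tau)$ with at most $2^{2n}$ queries.

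The moment tensors of $z_t$ are too large to be probed entry by entry. However, the cumulants of smooth functions of small noise decay much faster than their moments. This fact is classical [12], and small noise cumulant expansions have recently been used in filtering [13]. Here it gives the following count.

**Proposition 1.** *Let $M\ge1$. Given the surrogate of degree $n$, the Taylor polynomial of degree $2n-1$ in $\epsilon$ of $E[Y_t\varphi_t(z_t)]$ can be computed with $C_n\,d^{(n-\lceil M/2\rceil)_+}$ probes.*

*Proof:* See Appendix.

The count is independent of $t$, although $z_t$ depends on $dt$ noise variables. This is why the total is linear in the horizon.

**Proposition 2.** *The upper bounds of Theorem 1 hold. The replanning controller calls the deterministic solver once per decision. For fixed $n$ and $M$, both algorithms otherwise use a number of arithmetic operations polynomial in $d$ and $T$.*

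*Proof:* See Appendix.

## V. The Necessity of the Queries

### A. With Replanning

Fix any integer $s\ge3$. A *test problem* has $x_0=0$, the unit ball as $\mathbb U$, $\Sigma_t=I/(dT)$, and

$$\begin{gathered}
f_0(x,u)=u,\qquad f_t(x,u)=x\quad(1\le t<T),\\
c_0=\tfrac12|u|^2,\qquad c_t=\tfrac12|u|^2+\ell_t(x)\quad(1\le t<T),\qquad c_T=\ell_T(x).
\end{gathered}$$

The $\ell_t$ are smooth and odd, with $\nabla\ell_t(0)=0$. In operator norm, they satisfy

$$\sum_{t=1}^T\sup_x\|D^j\ell_t(x)\|\le\tfrac14,\qquad 0\le j\le s.\tag{4}$$

These problems are regular and uniformly strongly convex in the controls, and their total noise energy is $\epsilon^2$. The optimal deterministic control is zero from every time and state. Thus the solver reveals nothing about the $\ell_t$.

A *form* is a homogeneous polynomial. We identify it with its symmetric tensor and write $\|\cdot\|_F$ for the Frobenius norm. Let $\omega\sim\mathcal N(0,I/d)$ and $\Lambda p=E\nabla p(\omega)$. Put

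$$\mu=\lceil M/2\rceil,\qquad m=\frac{d^{(n-\mu)_+}}{2(\mu+1)\,n!}.$$

**Lemma 3.** *For every set $X\subset\mathbb R^d$ with $|X|<m$, there are forms $p^1,\dots,p^d$ of degree $2n-1$ whose derivatives of orders $0,\dots,M$ vanish on $X$, such that*

$$\sum_i(\Lambda p^i)_i\ge nd,\qquad \sum_i\|p^i\|_F^2\le4n^2d^n,\qquad \max_{|x|\le1}|p^i(x)|\le C_n.$$

*Proof:* See Appendix.

The proof starts from the classical cubature argument, which squares a polynomial vanishing at the nodes [7]. A square of a form is even and does not move the optimal action. We therefore sum squares over a whole subspace and then differentiate.

**Theorem 2. Loss below the threshold.** *Let $n\ge2$, $N\le Tm/4$ and $\epsilon^2\le1/(4n+2)$. There is $c=c(n,M,s)>0$ such that the following hold.*

*(a) Every deterministic replanning controller with budget $N$ has $L(\epsilon)\ge c\,\epsilon^{4n-4}$ on some test problem.*

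*(b) Every randomized replanning controller with budget $N$ has*

$$L(\epsilon)\ge\frac{c\,\epsilon^{4n-4}}{T\,d^{\,n-1}}$$

*on some test problem. Moreover, a single test problem satisfies this bound along a sequence $\epsilon\to0$.*

*Proof:* See Appendix.

The case $n=2$ gives a dimension-free form of the conjecture of [1].

**Corollary 1.** *Let $M\in\{1,2\}$, $N\ge T$ and $\epsilon^2\le1/10$. Consider the worst loss over test problems of all dimensions. It is at least $c\epsilon^4$ for every deterministic controller with budget $N$, and at least $c\epsilon^4/N$ for every randomized one, where $c=c(s)>0$. Some randomized controller achieves $C(T\epsilon^4/N+\epsilon^8)$, with $C$ absolute.*

*Proof:* See Appendix.

Thus no deterministic budget that is independent of $d$ improves the worst case of MPC by more than a fixed factor. For fixed $T$ and $N\le\epsilon^{-4}$, randomization gains exactly the Monte Carlo factor $N$.

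### B. Without Replanning

**Proposition 3.** *Let $T\ge2$. There is $c=c(n,M)>0$ such that every randomized offline design with $N\le cTd^{(2n-M)_+}$ has*

$$\limsup_{\epsilon\to0}L(\epsilon)/\epsilon^{4n-2}>0$$

*on some regular problem. For $M\ge1$, this remains true if solver calls are allowed and are charged one query each.*

*Proof:* See Appendix.

## VI. A Worked Example

Take a test problem with $T=1$. Suppose that a deterministic controller makes $N\le d/2$ Hessian queries when $\ell_1=0$. Let $P$ project onto the orthogonal complement of the queried states, so that its rank is $r\ge d/2$. Let $v$ be a unit vector in its range. Consider

$$\ell_1(x)=\pm a\,(v\cdot x)\,|Px|^2,$$

with a small constant $a$ and a smooth radial cutoff outside the unit ball.

The value, gradient and Hessian vanish at every queried state, so the controller takes the same action for both signs. The optimal actions are

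$$u^*=\mp a\,\epsilon^2\,\frac{r+2}{d}\,v+O(\epsilon^4).$$

For one of the signs, the loss is therefore at least a constant times $\epsilon^4$.

On the other hand, $2d$ gradient queries along the coordinate vectors $e_i$ give

$$u=-\frac1{2d}\sum_{i=1}^d\big[\nabla\ell_1(\epsilon e_i)+\nabla\ell_1(-\epsilon e_i)\big]=u^*+O(\epsilon^4),$$

and the loss is $O(\epsilon^8)$. In this simplest case, the correction (3) amounts to a sigma point rule [14].

## VII. Conclusions and Implications

The loss of the triangular structure observed in [1] has a cost that no choice of basis or exploration can remove. With derivatives of order at most two and $o(d)$ queries per stage, local replanning has the optimal order in $\epsilon$. The cost is, however, polynomial at every fixed order, and $O(d)$ gradient queries per stage already give eighth order. Replanning remains valuable at higher orders, since it halves the exponent of $d$.

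Our upper bounds assume exact queries, and they are asymptotic in $\epsilon$ for each problem. We have not determined the cost of attaining these orders with a noisy simulator, or the dependence of the constants on $n$.

## APPENDIX: Detailed Proofs

### A. Proof of Lemma 1

*Existence.* We use backward induction. At $\epsilon=0$, the function $u\mapsto\hat Q_t(0,u,0)$ is, up to a constant, the deterministic total cost with earlier controls held at the nominal and later ones eliminated by local minimization. Its gradient vanishes at zero. Its Hessian is a Schur complement in a principal submatrix of the Hessian in Assumption 1, and so is positive definite.

The implicit function theorem gives smooth $\pi_t$ and $\hat J_t$. They are even in $\epsilon$ by the symmetry of $\xi$ and local uniqueness. Apart from smoothness, this step uses only the derivatives of the model up to order two at the origin.

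*Comparison.* We claim that, uniformly near the origin,

$$Q_t^\epsilon=\hat Q_t+O(\epsilon^{4n}),\qquad J_t^\epsilon=\hat J_t+O(\epsilon^{4n}).\tag{5}$$

Assume the second estimate at time $t+1$. For fixed small $r>0$, the event $|\epsilon w_t|>r$ has probability smaller than any power of $\epsilon$, and $J^\epsilon_{t+1}$ is bounded. Off this event, replace $J^\epsilon_{t+1}$ by $\hat J_{t+1}$ and expand in $\epsilon w_t$ to degree $4n-1$. Matching moments then gives the first estimate.

By dominated convergence and compactness of $\mathbb U$, $Q_t^\epsilon(x,u)$ is jointly continuous in $(x,u,\epsilon)$. By Assumption 1, $Q_t^0(0,\cdot)$ has the unique minimizer zero. For small $(x,\epsilon)$, all minimizers therefore lie in a small fixed ball on which $\hat Q_t$ is strictly convex in $u$. Minimizing over this ball gives the second estimate.

At $\epsilon=0$, this argument also shows that the deterministic problem from $(t,x)$ has a unique solution for small $x$, generated by the laws $\pi(\cdot,0)$. That solution is smooth in $x$, and its Hessian is positive definite by continuity.

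*Loss.* By (5) and stationarity, near the origin,

$$Q_t^\epsilon(x,u)-J_t^\epsilon(x)\le C\big(|u-\pi_t(x,\epsilon)|^2+\epsilon^{4n}\big).$$

Let $W=1+\max_t|w_t|$. When $\epsilon W$ is below a small constant, forward induction gives $|x_t|+|u_t|\le C\epsilon W$. Each integrand in (1) is then at most $C(\epsilon W)^{4n}$. The remaining event has probability smaller than any power of $\epsilon$, and the integrands are bounded. ∎

### B. Proof of Lemma 2

All the interpolated models have the same derivatives up to order two at the origin. Hence (2) is defined for all of them on a common neighborhood, and is smooth in $\theta$. Below, subscripts $u$ and $\theta$ denote derivatives.

We show by backward induction that $\hat J_\theta=O_{q+1}$ and $\hat J_{\theta\theta}=O_{2q}$. At time $T$, these functions are $\delta c_T$ and zero. Write $\hat J^+$ for $\hat J_{t+1}$ evaluated at the next state, which is $O_1$. Since $\delta f$ and $\delta c$ are $O_{q+1}$,

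$$\begin{aligned}
\hat Q_\theta&=\delta c+E\big[\nabla\hat J^+\!\cdot\delta f+\hat J^+_\theta\big]=O_{q+1},\\
\hat Q_{\theta\theta}&=E\big[\nabla^2\hat J^+[\delta f,\delta f]+2\nabla\hat J^+_\theta\cdot\delta f+\hat J^+_{\theta\theta}\big]=O_{2q}.
\end{aligned}\tag{6}$$

Differentiate $\hat Q_u=0$ along $u=\pi=O_1$. This gives

$$\begin{aligned}
\pi_\theta&=-\hat Q_{uu}^{-1}\hat Q_{u\theta}=O_q,\\
\pi_{\theta\theta}&=-\hat Q_{uu}^{-1}\big(\hat Q_{u\theta\theta}+2\hat Q_{uu\theta}\pi_\theta+\hat Q_{uuu}[\pi_\theta,\pi_\theta]\big)=O_{2q-1}.
\end{aligned}$$

Finally, $\hat J_\theta=\hat Q_\theta=O_{q+1}$ and $\hat J_{\theta\theta}=\hat Q_{\theta\theta}+\hat Q_{u\theta}\cdot\pi_\theta=O_{2q}$. This closes the induction.

Now let $q=n$. The function $\partial_\theta^2\pi_0(0,\epsilon,\theta)$ is $O(\epsilon^{2n-1})$ and even in $\epsilon$. It is therefore $O(\epsilon^{2n})$, uniformly in $\theta$. Taylor's formula in $\theta$ gives

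$$\pi_0(0,\epsilon,1)=\pi_0(0,\epsilon,0)-H^{-1}\nabla_u\partial_\theta\hat Q_0+O(\epsilon^{2n}),$$

with the derivatives evaluated at $\theta=0$ and $u=\pi_0(0,\epsilon,0)$.

Let $z_t$ be the surrogate trajectory driven by $\xi$, with first control $u$ and the laws $\pi_t(\cdot,\epsilon,0)$ afterwards. Set $z_T=x_T$ and $\lambda_t=\nabla\hat J_t(x_t,\epsilon,0)$. Unrolling the first line of (6) yields

$$\partial_\theta\hat Q_0(0,u,\epsilon,0)=\sum_{t\le T}E\,\delta c_t(z_t)+\sum_{t<T}E\big[\lambda_{t+1}\cdot\delta f_t(z_t)\big].$$

Differentiation in $u$ gives (3). The entries of $Y_t$ are polynomials in those of $\partial_uz_t$, $\lambda_{t+1}$ and $\partial_u\lambda_{t+1}$. These are smooth in $(\epsilon\xi,\epsilon)$, as is $z_t$, which vanishes at the origin. ∎

### C. Proof of Proposition 1

*Cumulants.* Let $X_1,\dots,X_b$ be smooth functions of $(\epsilon\xi,\epsilon)$. Their joint cumulant satisfies

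$$\kappa(X_1,\dots,X_b)=O\big(\epsilon^{\min(2b-2,\,2n)}\big).\tag{7}$$

By Taylor expansion and multilinearity, it suffices to treat monomials whose degrees sum to less than $2n$. For these, $\xi$ may be replaced by a standard Gaussian.

We use the diagram formula [15]. It expresses the cumulant of $b$ products of centered jointly Gaussian variables as a sum over those pairings of the factors that connect the $b$ products. Each pairing contributes the product of its covariances. A connected pairing has at least $b-1$ pairs, and each pair carries $\epsilon^2$. This proves (7).

*Expansion.* Drop the index $t$. Since $z=O(\epsilon)$,

$$E[Y\varphi(z)]=\sum_{j<2n}\frac1{j!}\sum_{i_1,\dots,i_j}E[Yz_{i_1}\cdots z_{i_j}]\ \partial_{i_1\cdots i_j}\varphi(0)+O(\epsilon^{2n}).$$

Write each moment as a sum of products of cumulants, over the partitions of $\{0,1,\dots,j\}$. Slot $0$ stands for $Y$, and $B_0$ is the block containing it. For a partition, put $k=\sum_B(|B|-1)$. By (7), partitions with $k\ge n$ contribute $O(\epsilon^{2n})$ and can be dropped.

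Expand the remaining cumulants in powers of $\epsilon$. We are left with at most $C_n$ sums of the form

$$\sum_{i_1,\dots,i_j}\Big(\prod_{B\ne B_0}A^B_{i(B)}\Big)\,A^{B_0}_{i(B_0\setminus\{0\})}\ \partial_{i_1\cdots i_j}\varphi(0),\qquad k\le n-1.\tag{8}$$

Here $i(B)$ lists the indices in the slots of $B$. The arrays $A^B$ are known from the surrogate, and the entries of $A^{B_0}$ are matrices.

*Counting.* Put $\rho=\lceil M/2\rceil-1$, so that $2\rho+1\le M$. Mark one slot in each block $B\ne B_0$. Exactly $k$ of the slots $1,\dots,j$ are unmarked. Declare $\min(k,\rho)$ unmarked slots to be *open*, together with the marked slots of their blocks. At most $2\rho$ slots are open.

Enumerate the indices in the other unmarked slots. There are at most $(2d)^{(k-\rho)_+}$ choices. For each choice, insert the corresponding coordinate vectors into $D^j\varphi(0)$. In a block $B\ne B_0$ with no open slot, all indices but one are now fixed. Thus $A^B$ reduces to a known vector, which we insert in the marked slot.

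The result is a contraction of $D^j\varphi(0)$ with only the open slots free. Once it is known, the rest of the sum (8) for this choice involves only known arrays.

The tensor $D^j\varphi(0)$ consists of derivatives of $f_t$ and $c_t$ of orders $j$ and $j+1\le2n$, with those of order at most $n$ replaced by zero. The contraction leaves at most $2\rho+1\le M$ of their slots free, so it costs at most two probes. Finally, $(k-\rho)_+\le(n-\lceil M/2\rceil)_+$. ∎

### D. Proof of Proposition 2

Suppose first that probes are exact. Inserting coordinate vectors gives the surrogate of degree $q\le2n$ with $O(d^{(q-M)_+})$ probes per stage.

*Replanning.* Let $M\ge1$. Call the solver from the current state, take the current time as time zero, and learn the surrogate of degree $n$ along the returned trajectory. Use Proposition 1 to compute the Taylor polynomial of degree $2n-1$ of (3). Evaluate it at $\epsilon$ and project onto $\mathbb U$. Since $n-M\le n-\lceil M/2\rceil$, the number of probes is $O(Td^{(n-\lceil M/2\rceil)_+})$.

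Near the original nominal, the returned trajectory is smooth in the current state, by Appendix A. By local uniqueness, the recursion (2) about that trajectory defines the same functions as before. Hence $u_t=\pi_t(x_t,\epsilon)+O(\epsilon^{2n})$, uniformly for small $x_t$, and Lemma 1 applies.

For $M=0$, run the algorithm for $M=1$ and fill each free slot with the $2d$ coordinate vectors. This takes $O(Td^n)$ probes.

*Offline.* Learn the surrogate of degree $2n$. Output the Taylor polynomial of degree $2n-1$ in $(x,\epsilon)$ of $\pi_t(x,\epsilon,0)$, projected onto $\mathbb U$. By Lemma 2, this polynomial differs from $\pi_t(x,\epsilon,1)$ by $O_{2n}$. Lemma 1 applies again.

*Arithmetic and finite differences.* The recursion (2) closes on Taylor polynomials in $(x,\epsilon)$. Indeed, $\hat J_{t+1}$ to total degree $K\ge2$ determines $\hat Q_t$ to degree $K$ and $\pi_t$ to degree $K-1$. It then determines $\hat J_t$ to degree $K$, because $\nabla_u\hat Q_t$ vanishes at the origin. Taking $K=2n+1$ suffices above. All computations thus involve polynomials of bounded degree in $O(dT)$ variables.

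Each algorithm is a fixed finite sequence of probes, arithmetic operations, and inversions of the positive definite matrices $\nabla_u^2\hat Q_t(0,0)$. Its output is therefore locally Lipschitz in any errors made in the probes. Use finite differences with $\tau=\epsilon^{2n}$. For small $\epsilon$ the query points are feasible, and the output changes by $O(\epsilon^{2n})$, uniformly near the nominal. Each probe costs at most $2^{2n}$ queries. ∎

### E. Proof of Lemma 3

Let $\mathcal W$ be the space of forms of degree $n$ whose derivatives of orders $0,\dots,\mu$ vanish on $X$. The space of all forms of degree $n$ has dimension between $d^n/n!$ and $d^n$. Each point imposes at most $(\mu+1)d^\mu$ conditions, and $X$ is empty if $\mu\ge n$. Hence $\dim\mathcal W\ge d^n/(2\,n!)$.

Take a Frobenius orthonormal basis $(h_l)$ of $\mathcal W$, and set

$$S(x)=\sum_lh_l(x)^2,\qquad p^i=\partial_iS.$$

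Near a point $y\in X$, we have $h_l=O(|x-y|^{\mu+1})$, and so $p^i=O(|x-y|^{2\mu+1})$. Since $2\mu\ge M$, the required derivatives vanish.

The top degree Hermite component of $h_l(\omega)$ has second moment $n!\,d^{-n}\|h_l\|_F^2$. Therefore $ES(\omega)\ge n!\,d^{-n}\dim\mathcal W\ge\frac12$. Gaussian integration by parts and Euler's identity give

$$\sum_i(\Lambda p^i)_i=E\Delta S(\omega)=d\,E[\omega\cdot\nabla S(\omega)]=2nd\,ES(\omega)\ge nd.$$

The tensor of $S$ is the symmetrization of $\sum_lh_l\otimes h_l$, so $\|S\|_F^2\le\dim\mathcal W\le d^n$. Thus $\sum_i\|p^i\|_F^2=4n^2\|S\|_F^2\le4n^2d^n$.

Finally, $h_l(x)=\langle h_l,x^{\otimes n}\rangle$, so Bessel's inequality gives $0\le S(x)\le|x|^{2n}$. By polarization, the tensor of $S$ has operator norm at most $C_n$. This bounds each $p^i$ on the unit ball. ∎

### F. Proof of Theorem 2

Constants in this proof depend only on $n$, $M$ and $s$. By (1), it suffices to bound the excess cost of the first action.

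*Reduction.* Later controls do not move the state, so

$$Q_0^\epsilon(0,u)=\tfrac12|u|^2+G(u),\qquad G(u)=\sum_{t=1}^TE\,\ell_t(u+\sigma_t\omega),\qquad\sigma_t=\epsilon\sqrt{t/T}.$$

Let $b=\nabla G(0)$ and $\eta=\sup\|\nabla^2G\|\le\frac14$. The unconstrained minimizer lies in $\mathbb U$, because $|\nabla G|\le\frac14$. The Hessian is at most $\frac32I$, so the excess cost of $u$ is at least $\frac13|u+\nabla G(u)|^2$. Also,

$$|u+\nabla G(u)|\ge|u+b|-\eta|u|\ge(1-\eta)|u+b|-\eta|b|.$$

Consequently,

$$Q_0^\epsilon(0,u)-J_0^\epsilon(0)\ge\tfrac13\big(\tfrac12|u+b|-\eta|b|\big)_+^2.\tag{9}$$

*Cutoff.* Let $\chi(x)=\chi_0(|x|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a form $p$ of degree $2n-1$, write $\|p\|_\infty=\max_{|x|\le1}|p(x)|$. Polarization and the product rule give

$$\sup_x\|D^j(\chi p)(x)\|\le C\|p\|_\infty,\qquad j\le s.\tag{10}$$

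Integrate by parts and use the independence of $|\omega|$ and $\omega/|\omega|$. This gives

$$E\big[\nabla(\chi p)(\sigma_t\omega)\big]=\beta_t\Lambda p,\qquad\beta_t=\sigma_t^{2n-2}\,\frac{E[\chi(\sigma_t\omega)|\omega|^{2n}]}{E|\omega|^{2n}}.$$

We have $1-\chi(x)\le|x|^2$ and $E|\omega|^{2n+2}/E|\omega|^{2n}=1+2n/d$. The restriction on $\epsilon$ therefore gives $\frac12\sigma_t^{2n-2}\le\beta_t\le\sigma_t^{2n-2}$.

*Stages with few queries.* Let $X_t$ be the set of states queried at stage $t$ before the first action. At most $T/4$ stages have $|X_t|\ge m$. Hence

$$\mathcal T=\{t:\ T/2\le t\le T,\ |X_t|<m\}$$

has at least $T/4$ elements, and $\beta_t\ge c\epsilon^{2n-2}$ for $t\in\mathcal T$.

*Part (a).* Run the controller with all $\ell_t=0$, and let $u$ be its first action. For $t\in\mathcal T$, take the forms $p_t^i$ of Lemma 3. Averaging over $i$ gives an index with

$$\sum_{t\in\mathcal T}\beta_t(\Lambda p_t^i)_i\ge n\sum_{t\in\mathcal T}\beta_t\ge cT\epsilon^{2n-2}.$$

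Set $\ell_t=\pm(a/T)\chi p_t^i$ for $t\in\mathcal T$, with a common sign, and $\ell_t=0$ otherwise. By (10), both choices are test problems if $a$ is a small enough constant.

Both give the same answers as the zero problem, so the controller again chooses $u$. Their vectors $\nabla G(0)$ are $\pm b$, with $|b|\ge c\epsilon^{2n-2}$. For one sign, $|u\pm b|\ge|b|$. By (9), the loss is then at least $|b|^2/48$.

*Part (b).* Let $p_1,\dots,p_T$ be independent standard Gaussian forms of degree $2n-1$, for the Frobenius inner product. Set

$$\ell_t=\frac a{T\sqrt d}\,\chi p_t,\qquad b=\frac a{T\sqrt d}\sum_t\beta_t\Lambda p_t,\qquad \nu=\frac{a^2\epsilon^{4n-4}}{Td^{\,n-1}}.$$

If (4) fails, we still answer queries by the same formulas and let the solver return zero controls. These outcomes are discarded below. The constants $c_1$ and $C_1$ do not depend on $a$.

Fix the random seed of the controller. Each answer reveals linear functionals of one $p_t$, chosen using earlier answers. By successive Gaussian conditioning, the $p_t$ remain independent given the transcript. Each is a standard Gaussian on a translate of the kernel of its observed functionals. This treatment of adaptivity is standard [16].

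For $t\in\mathcal T$, that kernel contains the forms $p_t^i$ of Lemma 3. Omitting zero forms and using Cauchy–Schwarz,

$$\operatorname{tr}\operatorname{Cov}(\Lambda p_t\mid\text{transcript})\ge\sum_i\frac{(\Lambda p_t^i)_i^2}{\|p_t^i\|_F^2}\ge\frac{(nd)^2}{4n^2d^n}=\frac{d^{2-n}}4.$$

Thus the conditional covariance of $b$ has trace at least $c_1\nu$. A Gaussian vector $Z$, with any mean, satisfies $E|Z|^4\le3(E|Z|^2)^2$. The Paley–Zygmund inequality therefore gives

$$P\big(|Z|^2\ge\tfrac12\operatorname{tr}\operatorname{Cov}Z\big)\ge\tfrac1{12}.\tag{11}$$

The action $u$ is determined by the transcript. Hence $|u+b|^2\ge c_1\nu/2$ with probability at least $1/12$.

We next bound $b$ and the derivatives from above. By Wick's formula,

$$(\Lambda p)_i=(2n-1)!!\,d^{1-n}\,\langle p,\ I^{\otimes(n-1)}\otimes e_i\rangle.$$

It follows that $E|\Lambda p_t|^2\le Cd^{2-n}$ and $E|b|^2\le C\nu$.

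A form $p$ is $C\|p\|_\infty$-Lipschitz on the unit ball. Thus $\|p\|_\infty$ is at most twice the maximum of $|p|$ on a fixed net of $e^{Cd}$ points. Each $p_t(x)$ has variance at most one there, so $E\|p_t\|_\infty\le C\sqrt d$. By (10) and Markov's inequality, with probability at least $23/24$,

$$|b|^2\le C_1\nu,\qquad\sum_t\sup\|D^j\ell_t\|\le C_1a\quad\text{for all }j\le s.$$

Choose $a$ so that $C_1a\le\frac14$ and $C_1^{3/2}a\le\frac14\sqrt{c_1/2}$. With probability at least $1/24$ over the forms and the seed, we then have a test problem on which (9) is at least $c_1\nu/96$.

Let $F_\epsilon\in[0,1]$ be the conditional probability of this event given the forms. Then $EF_\epsilon\ge1/24$, and $L(\epsilon)\ge c_1\nu F_\epsilon/96$. This proves the first assertion.

The law of the problem does not depend on $\epsilon$. Along any sequence $\epsilon\to0$, the reverse Fatou lemma gives $E\limsup F_\epsilon\ge1/24$. Some test problem therefore has $F_\epsilon\ge1/48$ infinitely often, which proves the second assertion. ∎

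### G. Proof of Corollary 1

For $n=2$ and $M\in\{1,2\}$, we have $m=d/8$. Apply Theorem 2 with $d=\lceil32N/T\rceil$. Since $Td\le33N$, both lower bounds follow.

For the upper bound, draw $R=\lfloor N/T\rfloor$ independent copies $\omega^{(r)}$ of $\omega$, and set

$$\hat b=\frac1R\sum_{r=1}^R\sum_{t=1}^T\nabla\ell_t(\sigma_t\omega^{(r)}).$$

Use $u_0=-\hat b$, which is feasible by (4), and zero controls afterwards.

Oddness gives $\nabla^2\ell_t(0)=0$ and $\nabla^2G(0)=0$. By (4), each inner sum has norm at most $\epsilon^2|\omega^{(r)}|^2/8$, and $|\nabla G(u)-b|\le|u|^2/8$. Since $E\hat b=b$, strong convexity yields

$$L\le E|u_0+\nabla G(u_0)|^2\le2E|\hat b-b|^2+E|\hat b|^4\le C(\epsilon^4/R+\epsilon^8).\qquad∎$$

### H. Proof of Proposition 3

Take $x_0=0$, $f_t=0$, $\Sigma_t=I$, and the unit ball as $\mathbb U$. With $\chi$ as in Appendix F, let $c_0=\frac12|u|^2$, $c_T=0$, and

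$$c_t(x,u)=\tfrac12|u|^2-\chi(x)\,u\cdot\psi_t(x),\qquad1\le t<T.$$

The components of $\psi_t:\mathbb R^d\to\mathbb R^d$ are forms of degree $2n-1$. Every such problem is regular, with nominal zero.

These maps form a space of dimension $K\ge d^{2n}/(2n-1)!$. Draw the $\psi_t$ as independent standard Gaussians for the inner product $E[\psi(w)\cdot\psi'(w)]$, where $w\sim\mathcal N(0,I)$.

A query reveals at most $\binom{2d+M}M$ linear functionals of one $\psi_t$. The answer to a solver call from $(t,x)$ is determined by $\chi(x)\psi_t(x)$, so one query simulates it when $M\ge1$.

Fix the seed and the transcript. Some stage $1\le t<T$ received at most $N/(T-1)\le2c\,d^{(2n-M)_+}$ queries. For small $c$, these reveal at most $K/2$ functionals, and none if $M\ge2n$.

Let $V(w)$ be the trace of the conditional covariance of $\psi_t(w)$. It equals the sum of $|\psi(w)|^2$ over an orthonormal basis of the unobserved subspace. Thus $EV(w)\ge K/2$ and $V(w)\le C_{n,d}|w|^{4n-2}$. By Paley–Zygmund, $P(V(w)\ge K/4)\ge\gamma$ for some $\gamma=\gamma(n,d)>0$.

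The states $x_t=\epsilon w_{t-1}$ carry no information about the costs. Given the seed, transcript and noise, the control $u_t$ is fixed. By (11),

$$P\big(|u_t-\psi_t(x_t)|^2\ge K\epsilon^{4n-2}/8\big)\ge\gamma/12.$$

With probability tending to one as $\epsilon\to0$, all stages have $|x_t|\le1$ and $|\psi_t(x_t)|\le1$. On this event, the integrand of (1) at stage $t$ equals $\frac12|u_t-\psi_t(x_t)|^2$. For all small $\epsilon$, the sum of the integrands is therefore at least $K\epsilon^{4n-2}/16$ with probability at least $\gamma/24$.

The law of the problem does not depend on $\epsilon$. The reverse Fatou argument of Appendix F now gives one problem with $\limsup_{\epsilon\to0}L(\epsilon)/\epsilon^{4n-2}>0$. ∎
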